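\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumptions}[theorem]{Assumptions}
\newtheorem{example}[theorem]{Example}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\dH}{d_{\mathrm{h}}}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title{Free Multiplicative Convolution without Invertibility Assumptions}
\author{Claude}
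\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be the T-transform of the free multiplicative convolution of two probability measures $\mu_1,\mu_2$ with compact support in $(0,\infty)$, neither of them a point mass. Contour integral methods rely on inverting $T$, which need not be injective. We prove that $z-\tau T(z)$ is injective for small $\tau>0$ if and only if $\mu_1(\{x\})+\mu_2(\{y\})<1$ for all $x,y$. If, in addition, $\int(x-y)^{-2}\dd\mu_j(x)=\infty$ at every point $y$ of the support of each $\mu_j$, the inverse map continues analytically across the boundary of its domain. The support of the convolution then consists of finitely many intervals, with square-root edges and possibly cubic-root cusps. The density is parametrized by two analytic functions whose radius of analyticity does not degenerate when a gap closes. Under both assumptions, this gives exponentially convergent approximations of the density and of the edges, in exact arithmetic.
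\end{abstract}

\section{Introduction}

Take two large positive definite matrices and conjugate one of them by a Haar-distributed orthogonal matrix. The eigenvalue distribution of their product is close to the \emph{free multiplicative convolution} $\mu_1\boxtimes\mu_2$ of the two individual eigenvalue distributions. This measure is rarely available in closed form, and even its shape depends delicately on the inputs. For instance, if a population covariance matrix has two distinct eigenvalues, the limiting spectrum of the sample covariance can consist of two intervals that collide as the number of samples decreases. At the collision, two square-root edges turn into a cusp. One would like a description of $\mu_1\boxtimes\mu_2$ that covers such cases and is regular enough for fast numerical approximation.

\paragraph{Related literature.}
Building on Olver and Nadakuditi~\cite{ON}, Cortinovis and Ying~\cite{CY} compute free convolutions with contour integrals. Their multiplicative algorithm rests on~\cite[Theorem 4.2]{CY}, which assumes that each input is supported on one interval, has square-root behavior, and has an invertible T-transform. It has three conclusions: the output has square-root behavior, its edges are critical values of the inverse T-transform, and a sign test identifies the image of the T-transform. They ask for extensions to Jacobi measures and to supports with several intervals. Chen and Olver~\cite{CO} handle non-invertible transforms numerically when the output lives on one interval, and~\cite{CDK} gives a certified Newton homotopy.

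On the theoretical side, Ji~\cite{Ji} proved square-root behavior for one-interval Jacobi inputs with exponents in $(-1,1)$, following the additive result~\cite{BES20}. Connectedness of the support for arbitrary inputs with connected support is proved in~\cite{BBH24}. For the \emph{additive} convolution of absolutely continuous Jacobi measures on several intervals, again with exponents in $(-1,1)$, Moreillon~\cite{Mor} showed that only square-root edges and cubic-root cusps occur. The same dichotomy holds for quadratic vector equations~\cite{AEK}. Stability of the density of an additive convolution in the bulk is studied in~\cite{Kar,BES16}.

The model for our description is Biane's parametrization~\cite{Bia97} of the convolution with a semicircle law. There, a subordination function is injective and maps onto the region above a graph, and the height of the graph gives the density. This extends to the case of a freely infinitely divisible factor; see~\cite{BWZ}. For general inputs, subordination functions need not be injective.

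\paragraph{Contributions.}
We consider inputs with compact support in $(0,\infty)$ that are not point masses, and we invert $z-\tau T(z)$ in place of the T-transform $T$ of $\mu_1\boxtimes\mu_2$.
\begin{itemize}
\item This map is injective for small $\tau>0$ exactly when the largest atoms of the two inputs have total mass less than one. In that case a parametrization of Biane's type exists, with no further assumption (Theorem~\ref{thm:inj}).
\item Under the additional non-vanishing condition (B) below, all three conclusions of~\cite[Theorem 4.2]{CY} have counterparts for any number of intervals (Theorem~\ref{thm:main}). Atoms, singular measures, and non-invertible transforms are allowed. The parametrization is analytic, with bounds that survive small perturbations of the inputs, even if these open or close a gap.
\item Under the same two conditions, the parametrization depends in a Lipschitz way on the input transforms and can be computed with exponential accuracy (Section~\ref{sec:error}).
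\end{itemize}
The main new ingredient is the one-sided estimate~\eqref{eq:key} for $T'$.

\paragraph{Outline.}
Section~\ref{sec:prelim} collects the facts we need on subordination, and Section~\ref{sec:main} states the main theorems. Section~\ref{sec:alg} describes an algorithm, which is analyzed in Section~\ref{sec:error}. Examples and conclusions are in Sections~\ref{sec:ex} and~\ref{sec:concl}. The longer proofs are in the appendices.

\section{Preliminaries on free convolution}\label{sec:prelim}

\paragraph{Notation.}
Throughout, $\mu_1,\mu_2$ are probability measures with compact support in $(0,\infty)$, neither is a point mass, and $\mu:=\mu_1\boxtimes\mu_2$. We write $m_j$ for the mean of $\mu_j$ and $[a_j,b_j]$ for the convex hull of its support, so that $\supp\mu\subset[a_1a_2,b_1b_2]$. The upper half-plane is $\C^+$, its hyperbolic distance is $\dH$, and $D(\zeta,\delta)$ is an open disk. The letters $c,C$ denote positive constants that may depend on the inputs and, once it has been fixed, on the parameter $\tau$. We write $g\asymp h$ for $ch\le g\le Ch$.

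\subsection{The T-transform}

For $j=1,2$ let
\begin{equation*}
T_j(w):=\int\frac{x}{w-x}\dd\mu_j(x),\qquad M_j(w):=1+\frac1{T_j(w)},\qquad H_j(w):=\frac{M_j(w)}{w}.
\end{equation*}
The corresponding transforms of $\mu$ are denoted by $T$ and $M$. By~\cite[Lemma 2.2]{Ji}, after rescaling,
\begin{equation}\label{eq:H}
H_j(w)=\frac1{m_j}+\int\frac{\dd\rho_j(y)}{y-w}
\end{equation}
for a positive measure $\rho_j$ of mass $\mathrm{Var}(\mu_j)/m_j^2>0$. This measure lives on $[a_j,b_j]$, because $H_j$ is analytic and positive on the rest of the real line. In particular, $\im H_j(w)>0$ and $\im M_j(w)\ge\im w/m_j$ on $\C^+$. If $H_j$ is a M\"obius map, for instance if $\rho_j$ is a point mass, then $T_j=1/(wH_j-1)$ has at most two poles and $\mu_j$ consists of two atoms.

\subsection{Subordination}

\begin{theorem}[{\cite{Bia98,BB}; see~\cite[Proposition 2.5]{Ji}}]\label{thm:sub}
There are analytic functions $\omega_1,\omega_2:\C^+\to\C^+$ such that $T=T_1\circ\omega_1=T_2\circ\omega_2$ and
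\begin{equation}\label{eq:sub}
\omega_1=zH_2(\omega_2),\qquad\omega_2=zH_1(\omega_1).
\end{equation}
In particular, $\omega_1\omega_2=zM$.
\end{theorem}

As in~\cite{BB}, we view $\omega_1(z)$ as a fixed point of $\varphi_z(w):=zH_2(zH_1(w))$. For $z\in\C^+$ put
\begin{equation}\label{eq:Rgamma}
R_z:=\frac{|z|}{m_2}+\frac{\rho_2(\R)|z|^2}{a_2\im z},\qquad\gamma_z:=\frac{\im z}{m_2R_z}\in(0,1).
\end{equation}

\begin{lemma}\label{lem:contr}
The map $\varphi_z$ sends $\C^+$ into $\{w:\im w>\im z/m_2,\ |w|\le R_z\}$ and contracts $\dH$ by the factor $1-\gamma_z$. Hence $(\omega_1(z),\omega_2(z))$ is the only solution of~\eqref{eq:sub} in $\C^+\times\C^+$, and $\im\omega_j(z)\ge c\im z$.
\end{lemma}
\begin{proof}
By~\eqref{eq:H}, $\varphi_z(w)-z/m_2=\int(y/z-H_1(w))^{-1}\dd\rho_2(y)$, and $\im(y/z-H_1(w))<-a_2\im z/|z|^2$. This gives the range. The Schwarz--Pick lemma for $\varphi_z-z/m_2$ gives
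\[
|\varphi_z'(w)|\im w\le\im\varphi_z(w)-\im z/m_2\le(1-\gamma_z)\im\varphi_z(w).
\]
The bound for $\im\omega_2$ follows by exchanging the inputs.
\end{proof}

\subsection{Inversion}\label{sec:inv}

Let $\check\mu_j$ be the image of $\mu_j$ under $x\mapsto1/x$, and mark all objects attached to the pair $(\check\mu_1,\check\mu_2)$ in the same way. A direct computation gives $\check T_j(1/w)=-1-T_j(w)$ and $\check H_j(1/w)=1/H_j(w)$. By the uniqueness in Lemma~\ref{lem:contr},
\begin{equation}\label{eq:inv}
\check\omega_j(1/\bar z)=1/\overline{\omega_j(z)},\qquad\check T(1/\bar z)=-1-\overline{T(z)},\qquad\check M(1/\bar z)=1/\overline{M(z)}.
\end{equation}
Subordination functions can blow up at finite points when the inputs have gaps. The symmetry~\eqref{eq:inv} will let us work where $|M|\le1$, and there they are bounded.

\section{A parametrization of free multiplicative convolution}\label{sec:main}

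\begin{assumptions}\label{ass}
We use the following two conditions.
\begin{itemize}
\item[(A)] $\mu_1(\{x\})+\mu_2(\{y\})<1$ for all $x,y$.
\item[(B)] $\int(x-y)^{-2}\dd\mu_j(x)=\infty$ for all $y\in\supp\mu_j$ and $j=1,2$.
\end{itemize}
\end{assumptions}

An atom at $y$ makes the integral in (B) infinite. Thus (B) holds for finitely supported measures. It also holds for Jacobi densities $(x-a)^\alpha(b-x)^\beta\psi(x)$ with $\alpha,\beta\in(-1,1]$ and $\psi$ continuous and positive, for translates of the Cantor measure, and for finite mixtures of all these. For $\tau>0$ define
\begin{equation*}
Z(z):=z-\tau T(z),\qquad\Omega:=Z(\C\setminus\supp\mu),\qquad\Omega^+:=Z(\C^+).
\end{equation*}

\begin{theorem}\label{thm:inj}
The map $Z$ is injective on $\C\setminus\supp\mu$ for some $\tau>0$ if and only if (A) holds. Under (A), there is $\tau_0>0$ such that the following properties hold for every $\tau\in(0,\tau_0]$.
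\begin{itemize}
\item $Z$ is injective on $\C\setminus\supp\mu$, and $\re Z'\ge1/2$ on $\C^+$.
\item $T$ extends continuously from $\C^+$ to $\R$, so $\mu$ has a continuous density $f$ with $\pi xf(x)=-\im T(x)$. The function $U(x):=x-\tau\re T(x)$ is an increasing bijection of $\R$, and its inverse $X$ is $2$-Lipschitz.
\item The function $Y(u):=\big(\pi\tau X(u)f(X(u))\big)^2$ is Lipschitz, and $\Omega^+=\{u+iv:v>\sqrt{Y(u)}\}$.
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:inj}. Let $t:\Omega\to\C$ be the inverse of $Z$, and let $E$ be the closure of $\{Y>0\}$. Then $\supp\mu=X(E)$, and the graph of the density is
\begin{equation}\label{eq:param}
x=X(u),\qquad f(x)=\frac{\sqrt{Y(u)}}{\pi\tau X(u)},\qquad u\in E.
\end{equation}

\begin{definition}
A pair of probability measures $(\nu_1,\nu_2)$ is \emph{$r$-close} to $(\mu_1,\mu_2)$ if, for $j=1,2$, $\supp\nu_j\subset\supp\mu_j+[-r,r]$ and the Wasserstein distance $W_1(\nu_j,\mu_j)$ is at most $r$.
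\end{definition}

Our main result follows. We write $\Omega_\delta$ and $E_\delta$ for the open $\delta$-neighborhoods of $\Omega$ and $E$ in $\C$.

\begin{theorem}\label{thm:main}
Assume (A) and (B). There are $r,\tau_0>0$ and, for each $\tau\in(0,\tau_0]$, constants $\delta,C>0$ with the following properties.
\begin{itemize}
\item[(i)] The function $t$ extends analytically to $\Omega_\delta$, with $|t(\zeta)-\zeta|\le C$.
\item[(ii)] The restrictions of $X$ and $Y$ to $E$ extend to analytic functions $X_*,Y_*$ on $E_\delta$, bounded by $C$. A real $u\in E_\delta$ belongs to $E$ if and only if $Y_*(u)\ge0$.
\item[(iii)] The support of $\mu$ is a finite union of intervals. The derivative $t'$ has finitely many zeros in $\overline\Omega$; they are real and of order one or two. Their images $e=t(\xi)$ are exactly the zeros of $f$ in $\supp\mu$. If $\xi$ is simple, then $e$ is an endpoint of the support, and $f(x)/\sqrt{|x-e|}$ extends from the support to a positive analytic function near $e$. If $\xi$ is double, then $e$ is an interior point, and $f(x)/|x-e|^{1/3}$ has a finite positive limit at $e$.
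\item[(iv)] For non-real $\zeta\in\Omega_\delta$,
\begin{equation*}
\zeta\in\Omega\iff\sgn\im t(\zeta)=\sgn\im\zeta.
\end{equation*}
\item[(v)] Properties (i)--(iv) and those listed in Theorem~\ref{thm:inj} hold, with the same constants, for every pair that is $r$-close to $(\mu_1,\mu_2)$, whether or not that pair satisfies (B).
\end{itemize}
\end{theorem}

The proof is in Appendix~\ref{app:main}. By (iii), $\mu$ has no atoms and satisfies the condition in (B), so the theorem can be iterated for products of more factors.

The next corollary, also proved in Appendix~\ref{app:main}, shows how~\cite[Theorem 4.2]{CY} follows. We understand square-root behavior to mean a density $\psi(x)\sqrt{(x-a)(b-x)}$ with $\psi$ positive; Example~\ref{ex:fail} shows that $\psi$ cannot be allowed to vanish freely. For Jacobi exponents in $(-1,1)$, the square-root decay is due to Ji~\cite[Theorem 3.3]{Ji}.

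\begin{corollary}\label{cor:onecut}
Assume (A), (B), and $\supp\mu_j=[a_j,b_j]$. Let $T_j^{-1}$ be the inverse of $T_j$ on $\R\setminus[a_j,b_j]$, and put
\begin{equation*}
t_0(w):=\frac{w}{1+w}T_1^{-1}(w)T_2^{-1}(w),\qquad w_-:=\max_jT_j(a_j-),\qquad w_+:=\min_jT_j(b_j+).
\end{equation*}
Then $t_0'$ has exactly one zero $\xi_a\in(w_-,0)$ and exactly one zero $\xi_b\in(0,w_+)$. The support of $\mu$ is $[a,b]=[t_0(\xi_a),t_0(\xi_b)]$, and $f(x)/\sqrt{(x-a)(b-x)}$ is analytic and positive on $[a,b]$. If each $T_j$ is injective on $\C\setminus[a_j,b_j]$, a non-real $w$ in both images lies in the image of $T$ if and only if $\sgn\im t_0(w)=-\sgn\im w$.
\end{corollary}

\section{An algorithm for free multiplicative convolution}\label{sec:alg}

The algorithm only evaluates $T_1$ and $T_2$; it does not invert them. It has three steps.

\paragraph{Step 1: Discretizing the inputs.}
This step is needed only when $T_j$ is not available. Cover $\supp\mu_j$ by finitely many disjoint intervals of length at most $r$, and discard those of zero mass. On each interval, replace $\mu_j$ by its $N$-point Gauss rule, or leave it unchanged if its support there has at most $N$ points. Call the result $\mu_j^N$. Its T-transform costs $O(N)$ operations per evaluation.

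\paragraph{Step 2: Evaluating $T$ on the real axis.}
The contraction factor in Lemma~\ref{lem:contr} tends to one as $\im z\to0$, so we do not iterate $\varphi_z$. Instead we use that its fixed point is at least as close to $\varphi_z(w)$ as to $w$. The map $L(w):=(\re w,|w|^2)$ sends $\C^+$ onto $\{q\in\R^2:q_2>q_1^2\}$, and
\begin{equation}\label{eq:cosh}
\cosh\dH(w,w')=1+\frac{k_w(L(w'))}{2\im w'},\qquad k_w(q):=\frac{|w|^2-2q_1\re w+q_2}{\im w}.
\end{equation}
Each evaluation of $\varphi_z$ therefore confines $L(\omega_1(z))$ to a half-plane, which leads to Algorithm~\ref{alg}. The use of ellipsoids for fixed points of contractions goes back to~\cite{STW}. Straightening geodesics in order to run the ellipsoid method in constant curvature appears in~\cite{CMB}.

\begin{algorithm}[htb]
\caption{Evaluation of $T(x)$ for $x\in[a_1a_2,b_1b_2]$, with tolerance $\eta\in(0,1/2)$}\label{alg}
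\begin{algorithmic}[1]
\State Set $z:=x+i\eta^3$. Let $\mathcal E\subset\R^2$ be the disk of radius $3R_z+9R_z^2$ centered at $0$.
\Loop
\State Let $p$ be the center of $\mathcal E$.
\If{$p_2\le p_1^2$}
\State Set $g(q):=2p_1q_1-q_2$.
\Else
\State Set $w:=L^{-1}(p)$. If $\dH(w,\varphi_z(w))\le\gamma_z\eta$, \Return $T_1(w)$.
\State Set $g:=k_{\varphi_z(w)}-k_w$.
\EndIf
\State Replace $\mathcal E$ by the ellipse of least area containing $\{q\in\mathcal E:g(q)\le g(p)\}$.
\EndLoop
\end{algorithmic}
\end{algorithm}

\paragraph{Step 3: Recovering the density and the support.}
Fix $\tau\le\tau_0$ and put $h:=\delta/10$. Choose finitely many points $u_k$ with $Y(u_k)>0$ such that the interiors of $I_k:=[u_k-h,u_k+h]$ cover $E$. Choose nondegenerate closed intervals $J_k\subset I_k$ on which $Y>0$. At $N$ equispaced points $u\in J_k$, solve $U(x)=u$ by bisection, using Step 2. This gives $X(u)$ and $Y(u)=\tau^2(\im T(X(u)))^2$. The interpolating polynomials are our approximations of $X_*$ and $Y_*$ on $I_k$. The density and the support are read from~\eqref{eq:param} and Theorem~\ref{thm:main}(ii).

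\section{Error analysis}\label{sec:error}

All statements in this section refer to exact arithmetic. We start with the effect of perturbing the inputs; the proof is in Appendix~\ref{app:stab}.

\begin{theorem}[Stability]\label{thm:stab}
Let $(\mu_1^\circ,\mu_2^\circ)$ satisfy (A) and (B), and fix a sufficiently small $\tau>0$. There are $\sigma,C>0$ and $r\in(0,\sigma/4]$ with the following property. For two pairs $(\mu_1,\mu_2)$ and $(\tilde\mu_1,\tilde\mu_2)$ that are $r$-close to $(\mu_1^\circ,\mu_2^\circ)$, put
\begin{equation*}
\Delta:=\max_{j}\ \sup\big\{|T_j(w)-\tilde T_j(w)|:\dist(w,\supp\mu_j^\circ)\ge\sigma\big\}.
\end{equation*}
Then
\begin{equation*}
\sup_{\R}|Y-\tilde Y|+\sup_{E\cup\tilde E}|X-\tilde X|\le C\Delta,\qquad\sup_\R|f-\tilde f|\le C\Delta^{1/3}.
\end{equation*}
\end{theorem}

\begin{corollary}[Error in Step 1]\label{cor:quad}
Assume (A) and (B), and let $r$ be as in Theorem~\ref{thm:stab}. Replacing $\mu_j$ by $\mu_j^N$ changes $Y$, and $X$ on $E\cup\tilde E$, by at most $C4^{-N}$. It changes the density by at most $C4^{-N/3}$, uniformly on $\R$.
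\end{corollary}
\begin{proof}
A Gauss rule is a positive measure with the same mass on the same interval, so $(\mu_1^N,\mu_2^N)$ is $r$-close to $(\mu_1,\mu_2)$. Let $x_0\in\supp\mu_j$ lie in one of the intervals. If $\dist(w,\supp\mu_j)\ge\sigma$, then $x/(w-x)$ is bounded by $C$ for $x\in D(x_0,\sigma/2)$. Since $r\le\sigma/4$, its Taylor polynomial of degree $2N-1$ has error at most $C4^{-N}$ on the interval. The rule is exact for this polynomial, so $\Delta\le C4^{-N}$.
\end{proof}

\begin{theorem}[Error in Step 2]\label{thm:alg}
Assume (A). Algorithm~\ref{alg} stops after at most $C\log(1/\eta)$ iterations and returns $T(x)$ with error at most $C\eta$. The constants are uniform in $x$ and over the $r$-close pairs, for $r$ small.
\end{theorem}
\begin{proof}
Write $\omega=\omega_1(z)$ and $\gamma=\gamma_z$. By~\eqref{eq:Rgamma}, $R_z\le C\eta^{-3}$ and $\gamma\ge c\eta^6$. Let $\mathcal B$ be the hyperbolic disk of radius $\gamma^2\eta/4$ about $\omega$. Its points have modulus at most $3R_z$, so $L(\mathcal B)\subset\mathcal E$ at the start.

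This inclusion persists. If $p_2\le p_1^2$, then $g<p_1^2\le g(p)$ on $L(\C^+)$. Otherwise, if the stopping test fails, then $\dH(w,\omega)>\gamma\eta/2$, and every $w'\in\mathcal B$ satisfies
\begin{equation*}
\dH(\varphi_z(w),w')\le(1-\gamma)\dH(w,\omega)+\tfrac14\gamma^2\eta\le\dH(w,\omega)-\tfrac14\gamma^2\eta\le\dH(w,w').
\end{equation*}
By~\eqref{eq:cosh}, $g(L(w'))\le0<g(p)$.

The Jacobian of $L$ is $2\im w$, so $L(\mathcal B)$ has area at least $c(\im\omega)^3\gamma^4\eta^2\ge c\eta^{35}$. The area of $\mathcal E$ is initially at most $C\eta^{-12}$, and each central cut multiplies it by $4/(3\sqrt3)<1$; see~\cite[Chapter 3]{GLS}. This bounds the number of iterations.

At termination, $\dH(w,\omega)\le\gamma\eta+(1-\gamma)\dH(w,\omega)$, so $\dH(w,\omega)\le\eta$. The function $-T_1$ is a self-map of $\C^+$, and $T$ is bounded (Lemma~\ref{lem:bdd}). The Schwarz--Pick lemma therefore gives $|T_1(w)-T(z)|\le C\eta$. Finally, $|T(z)-T(x)|\le C\eta$ by~\eqref{eq:holder}.
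\end{proof}

Thus, under (A) and (B) and given the Gauss rules, any value $f(x)$ can be computed to accuracy $\eta$ in $O(\log^2(1/\eta))$ operations, also at edges and cusps.

\begin{corollary}[Error in Step 3]\label{cor:global}
Assume (A) and (B), and fix $\tau$, $I_k$, $J_k$ as in Step 3. With $O(N^3)$ evaluations of $T_1$ and $T_2$, Step 3 produces polynomials of degree less than $N$ that approximate $X_*$ and $Y_*$ on $I_k$ with error at most $C4^{-N}$.
\end{corollary}
\begin{proof}
Let $\pi_N$ be the monic polynomial vanishing at the nodes. By Hermite's formula, the error in interpolating $F\in\{X_*,Y_*\}$ at $u\in I_k$ is
\begin{equation*}
\frac1{2\pi i}\int_{|\zeta-u_k|=9h}\frac{\pi_N(u)}{\pi_N(\zeta)}\frac{F(\zeta)}{\zeta-u}\dd\zeta .
\end{equation*}
This is $O(4^{-N})$ by Theorem~\ref{thm:main}(ii), since $|\pi_N(u)|\le(2h)^N$ and $|\pi_N(\zeta)|\ge(8h)^N$. The Lagrange basis polynomials are bounded on $I_k$ by $(4\mathrm{e}h/|J_k|)^{N-1}$, so errors in the data are amplified by at most $C^N$.

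Since $X$ is Lipschitz, $O(\log(1/\eta))$ bisection steps with tolerance $\eta$ give $X(u)$ up to $C\eta$. By~\eqref{eq:holder} they give $Y(u)$ up to $C\eta^{1/3}$. It suffices to take $\log(1/\eta)=O(N)$, and then each of the $O(N)$ nodes costs $O(N^2)$ evaluations.
\end{proof}

The endpoints of $E$ are simple zeros of $Y_*$ (Claim \#5 in Appendix~\ref{app:main}). Hence, for a fixed pair of inputs, every endpoint of $\supp\mu$ is found with error $O(4^{-N})$. A cusp is a double zero, which the approximation may turn into an exponentially small gap or a small positive minimum.

\section{Examples}\label{sec:ex}

Let $\mu_2$ be the Marchenko--Pastur law with parameter $\beta\in(0,1)$, for which $T_2^{-1}(w)=(1+w)(1+\beta w)/w$. In the variable $y=T_1^{-1}(w)$,
\begin{equation}\label{eq:MP}
t_0=y\,(1+\beta T_1(y)),\qquad\frac{\mathrm{d}t_0}{\mathrm{d}y}=1-\beta\int\frac{x^2}{(y-x)^2}\dd\mu_1(x).
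\end{equation}
By~\cite{SC}, the gaps of $\mu$ correspond to the intervals outside $\supp\mu_1$ on which this derivative is positive.

\begin{example}[A closing gap]
Let $\mu_1=\frac12(\delta_1+\delta_8)$, whose T-transform is two-to-one. On $(1,8)$, the integral in~\eqref{eq:MP} has minimum $125/98$, attained at $y=12/5$. The support of $\mu$ has two components for $\beta<98/125$, and they merge at $\beta=98/125$. By Theorem~\ref{thm:main}(v) and compactness, one choice of $\tau,\delta,C$ serves for all $\beta\in[1/2,9/10]$.
\end{example}

\begin{example}[Condition (B) cannot be omitted]\label{ex:fail}
Let $\mu_1$ be a Jacobi measure with exponent larger than $1$ at $b_1$. The integral in~\eqref{eq:MP} is bounded for $y\ge b_1$. For small $\beta$, the function $t_0'$ therefore has no zero in $(0,w_+)$, and the conclusion of Corollary~\ref{cor:onecut} fails. This is the regime studied in~\cite{KLP}. The extension to a Jacobi factor asked for in~\cite{CY} thus holds for exponents up to $1$, and not for larger ones.
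\end{example}

\section{Conclusions}\label{sec:concl}

For inputs with compact support in $(0,\infty)$ that satisfy (A), the map $z-\tau T(z)$ is an invertible substitute for the T-transform. Under (B) as well, its inverse gives an analytic and stable description of the density on any number of intervals.

Some limitations remain. The constants $\tau_0$, $\delta$, $r$ come in part from compactness arguments, so Steps 1 and 3 use parameters that are independent of $N$ but not explicit; Step 2 needs none of them. We have not analyzed rounding errors or run numerical tests, and the extrapolation in Step 3 needs data with $O(N)$ correct digits. We have not treated additive convolution or supports that touch the origin.

\appendix

\section{Proof of Theorem~\ref{thm:inj}}\label{app:inj}

We prove all estimates in a form that is stable under perturbation. Fix a pair $(\mu_1^\circ,\mu_2^\circ)$ satisfying (A), and let $(\mu_1,\mu_2)$ be any pair that is $r$-close to it. The number $r$ is decreased finitely many times, independently of $\tau$. Constants depend neither on $z$ nor on the choice of $(\mu_1,\mu_2)$. The inverted pairs of Section~\ref{sec:inv} are $Cr$-close to $(\check\mu_1^\circ,\check\mu_2^\circ)$, so all estimates apply to them too.

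By (A), one of the measures $\mu_j^\circ$ has at least three points in its support, so the corresponding $\rho_j^\circ$ is not a point mass. Expanding~\eqref{eq:H} at infinity shows that the moments of $\rho_j$ depend continuously on those of $\mu_j$. For small $r$ we therefore have
\begin{equation}\label{eq:nondeg}
\min_j\rho_j(\R)\ge c,\qquad\max_j\iint(y-y')^2\dd\rho_j(y)\dd\rho_j(y')\ge c.
\end{equation}
Choose $K$ such that $\supp\mu\subset[2/K,K/2]$ for all pairs considered, and let $\mathcal A:=\{z\in\C^+:1/K\le|z|\le K\}$.

The first lemma is a locally uniform version of an argument from~\cite{Bel,Ji}.

\begin{lemma}\label{lem:bdd}
For small $r$, we have $|T|\le C$ on $\C^+$.
\end{lemma}
\begin{proof}
Otherwise there are pairs with $r\to0$ and points $z$ along which $T(z)\to\infty$, that is, $M\to1$. Since $T=T_j(\omega_j)$, along a subsequence $\omega_j\to y_j\in(0,\infty)$. Fix $h>0$ and let $I=[y_j-h,y_j+h]$. The complement of $I$ contributes a bounded amount to $T_j(\omega_j)$, so the Cauchy--Schwarz inequality gives
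\begin{equation*}
(1+o(1))|T|^2\le(y_j+h)\,\mu_j(I)\int\frac{x\dd\mu_j(x)}{|\omega_j-x|^2}=(y_j+h)\,\mu_j(I)\,\frac{|T|^2\im M}{\im\omega_j}.
\end{equation*}
Here $\arg\omega_j\sim\im\omega_j/y_j$, $\arg M\sim\im M$, and $\limsup\mu_j(I)\le\mu_j^\circ(I)$. Letting $h\to0$, we get $\limsup(\arg\omega_j/\arg M)\le\mu_j^\circ(\{y_j\})$. On the other hand, $\omega_1\omega_2=zM$ with all four numbers in $\C^+$, so $\arg M\le\arg\omega_1+\arg\omega_2$. This contradicts (A).
\end{proof}

The next lemma is a half-plane relative of Dieudonn\'e's lemma. It says that near-equality in the Schwarz--Pick inequality forces the derivative to be nearly positive.

\begin{lemma}\label{lem:pick}
Let $H(w)=\mathrm{const}+\int(y-w)^{-1}\dd\rho(y)$ with $\rho$ a finite positive measure. For $w\in\C^+$ put $v=\im w$ and
\begin{equation*}
Q:=\int\frac{\dd\rho(y)}{|y-w|^2},\qquad\varepsilon_H:=\sqrt{1-|H'(w)|^2/Q^2}.
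\end{equation*}
Suppose that $Q\le\Lambda$, $\rho(\R)\ge1/\Lambda$, and $|y-w|\le\Lambda$ on $\supp\rho$. Then, with $C$ depending only on $\Lambda$,
\begin{equation*}
|H'(w)-Q|\le C(\varepsilon_H+v),\qquad v^2\iint(y-y')^2\dd\rho(y)\dd\rho(y')\le C\varepsilon_H^2.
\end{equation*}
\end{lemma}
\begin{proof}
Consider the probability measure $\mathrm{d}\nu=Q^{-1}|y-w|^{-2}\dd\rho$ and the unimodular function
\[
\chi(y)=\frac{y-\bar w}{y-w}=1+\frac{2iv}{y-w}.
\]
Under $\nu$, it has mean $\alpha=H'(w)/Q$ and variance $\varepsilon_H^2$. Taking $L^2(\nu)$ norms in the identity $(\alpha-1)(y-w)=(\alpha-\chi(y))(y-w)+2iv$ gives
\[
|\alpha-1|\,(\rho(\R)/Q)^{1/2}\le\Lambda\varepsilon_H+2v,
\]
which proves the first bound. The second follows from $2\varepsilon_H^2=\iint|\chi(y)-\chi(y')|^2\dd\nu(y)\dd\nu(y')$, together with $|\chi(y)-\chi(y')|\ge2v|y-y'|/\Lambda^2$ and $\nu\ge\Lambda^{-3}\rho$.
\end{proof}

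From now on, $H_j$, $M_j$ and their derivatives are evaluated at $\omega_j(z)$ unless an argument is shown. Define
\begin{equation}\label{eq:lambda}
\lambda:=z^2H_1'H_2'=\frac{\omega_1H_1'}{H_1}\cdot\frac{\omega_2H_2'}{H_2},\qquad P:=-(1-\lambda)T'.
\end{equation}
Differentiating~\eqref{eq:sub} gives $(1-\lambda)\omega_1'=H_2+\omega_2H_2'=M_2'$. Since $T'=-T^2M_1'\omega_1'$, we obtain
\begin{equation}\label{eq:P}
P=T^2M_1'M_2'.
\end{equation}
Let $Q_j:=\im H_j/\im\omega_j=\int|y-\omega_j|^{-2}\dd\rho_j(y)\ge|H_j'|$. We have $zH_1H_2=M$, and the elementary identity
\[
\im(zH_1)\im(zH_2)-|z|^2\im H_1\im H_2=\im z\,\im(zH_1H_2)>0
\]
shows, by~\eqref{eq:sub}, that $|z|^2Q_1Q_2<1$. Hence $|\lambda|<1$, and
\begin{equation}\label{eq:eps}
\varepsilon:=\sqrt{1-|\lambda|^2}\ \ge\ \varepsilon_{H_j},\qquad j=1,2.
\end{equation}

\begin{proposition}\label{prop:key}
The following estimates hold.
\begin{itemize}
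\item[(a)] If $z\in\mathcal A$ and $|M|\le1$, then $|T|\ge1/2$, $|\omega_j|\le C$, and $\im\omega_j\asymp|\im T|$.
\item[(b)] For each $z\in\mathcal A$ there is a real number $p\in[c,C]$ with $|P-p|+|\im T|\le C\varepsilon$.
\item[(c)] For all $z\in\C^+$, we have $\int|\omega_j-x|^{-2}\dd\mu_j(x)\le C$ and
\begin{equation}\label{eq:key}
\re(-T')\ge c\,|\im T|^2|T'|^2-C.
\end{equation}
\end{itemize}
\end{proposition}
\begin{proof}
(a) We have $|T|=1/|M-1|\ge1/2$, which forces $|\omega_j|\le3b_j$. Hence $|H_j|\le C$ by~\eqref{eq:sub}, and $Q_j\ge c$ by~\eqref{eq:nondeg}. Since $|z|^2Q_1Q_2<1$, also $Q_j\le C$. It follows that
\[
q_j:=\frac{\im M}{\im\omega_j}=\re H_j+Q_j\re\omega_j\in[1/m_j,C].
\]
Finally, $|\im T|=|T|^2\im M\asymp\im M$ by Lemma~\ref{lem:bdd}.

(b) Suppose first that $|M|\le1$. The second bound of Lemma~\ref{lem:pick}, with~\eqref{eq:nondeg} and~\eqref{eq:eps}, gives $\im\omega_j\le C\varepsilon$ for one index $j$. By (a), the same bound holds for the other index and for $|\im T|$. The first bound of Lemma~\ref{lem:pick} now gives $|H_j'-Q_j|\le C\varepsilon$ for both indices. Therefore
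\[
M_j'-q_j=\omega_j(H_j'-Q_j)+2iQ_j\im\omega_j=O(\varepsilon),\qquad T^2-|T|^2=2iT\im T=O(\varepsilon).
\]
By~\eqref{eq:P}, we can take $p=|T|^2q_1q_2$.

If $|M|>1$, apply this to the inverted pair at $1/\bar z\in\mathcal A$. By~\eqref{eq:inv} and~\eqref{eq:lambda}, $\check\lambda=\bar\lambda$, $|\im\check T|=|\im T|$, and $P=z^{-2}\overline{\check P}$. The definition of $T$ gives $\im z\le C|\im T|$ on $\mathcal A$. Thus $z^{-2}=|z|^{-2}+O(\varepsilon)$, and we can take $p=|z|^{-2}\check p$.

(c) We have $a_j\int|\omega_j-x|^{-2}\dd\mu_j\le|\im T|/\im\omega_j$, so for the first bound it suffices to show $|\im T|\le C\im\omega_j$. Outside $\mathcal A$, $|\im T|\le C\im z\le C\im\omega_j$ by Lemma~\ref{lem:contr}. On $\mathcal A$, use (a) if $|M|\le1$. If $|M|>1$, then (a) for the inverted pair gives $|\im T|\le C\im\omega_j/|\omega_j|^2$ and $1/|\omega_j|\le C$.

Outside $\mathcal A$, the derivative $T'$ is bounded and~\eqref{eq:key} is immediate. On $\mathcal A$, put $W=1/(1-\lambda)$, so that $-T'=PW$ and $2\re W=1+\varepsilon^2|W|^2$. By (b),
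\[
\re(PW)\ge\tfrac p2\,\varepsilon^2|W|^2-C\varepsilon|W|\ge c\,\varepsilon^2|W|^2-C,\qquad|\im T|\,|T'|\le C\varepsilon|W|.
\]
These two inequalities give~\eqref{eq:key}.
\end{proof}

For the converse direction of Theorem~\ref{thm:inj} we use the following result. The Denjoy--Wolff point of a self-map of $\C^+$ other than the identity is its fixed point in $\C^+$ or, if there is none, its unique boundary fixed point with angular derivative at most one. A boundary fixed point of that kind exists only when there is no interior one.

\begin{theorem}[{Heins~\cite{Hei}; see~\cite[Theorem 1.1]{BBH22}}]\label{thm:heins}
If analytic self-maps of $\C^+$ converge pointwise to a self-map other than the identity, their Denjoy--Wolff points converge to that of the limit.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:inj}]
Assume (A), and let $\tau_0=1/(2C)$ with $C$ from~\eqref{eq:key}. For $\tau\le\tau_0$,
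\begin{equation}\label{eq:ReZ}
\re Z'\ge\tfrac12+c\tau|\im T|^2|T'|^2\qquad\text{on }\C^+.
\end{equation}
Integrating along segments (the Noshiro--Warschawski argument) gives $|Z(z)-Z(z')|\ge|z-z'|/2$ on $\C^+$.

Continuity up to the real axis follows as in~\cite{Bia97,AEK}. By~\eqref{eq:key} and Lemma~\ref{lem:bdd}, $|\im T|^2|T'|\le C$. Since also $|T'|\le|\im T|/\im z$, we get $|T'|\le C(\im z)^{-2/3}$. Integrating along a path that rises by $|z-z'|$, crosses, and descends, we obtain
\begin{equation}\label{eq:holder}
|T(z)-T(z')|\le C|z-z'|^{1/3},\qquad z,z'\in\C^+\cup\R .
\end{equation}
Stieltjes inversion gives the formula for $f$. Integrate~\eqref{eq:ReZ} along horizontal lines and let their height tend to zero. This gives $U(x)-U(x')\ge(x-x')/2$ for $x>x'$, which proves the assertions on $U$ and $X$. In the same way,
\[
|\partial_x(\im T)^2|\le1+|\im T|^2|T'|^2\le C\re Z'
\]
shows that $Y$ is Lipschitz.

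The map $Z$ is injective, continuous and proper on $\C^+\cup\R$, and $Z(\R)$ is the graph of $\sqrt Y$. Hence $\Omega^+$ is a component of the complement of this graph. It is the upper one, since $Z(z)=z+O(1)$. Finally, $Z$ preserves each open half-plane, commutes with conjugation, and equals $U$ on $\R\setminus\supp\mu$. It is therefore injective on $\C\setminus\supp\mu$.

Now assume that (A) fails. Let $y_j$ be the rightmost atom of $\mu_j$ of maximal mass, and let $\alpha_j\in(0,1)$ be its mass, so that $\alpha_1+\alpha_2\ge1$. As $w\to y_j$ nontangentially, $(w-y_j)T_j(w)\to\alpha_jy_j$. Thus $H_j$ has nontangential limit $1/y_j$ at $y_j$, with angular derivative $(1/\alpha_j-1)/y_j^2$. For $x=y_1y_2$, the self-map $\varphi_x$ of $\C^+$ therefore has the boundary fixed point $y_1$, with angular derivative $(1/\alpha_1-1)(1/\alpha_2-1)\le1$.

The map $\varphi_x$ is not the identity. Otherwise $\alpha_1+\alpha_2=1$, and both $H_j$ are M\"obius maps by the Schwarz--Pick lemma. Then each $\mu_j$ consists of two atoms of mass $1/2$, and $y_j=b_j$. But in that case $x/m_1>b_2$, so $\varphi_x(\infty)=xH_2(x/m_1)$ is finite, a contradiction.

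By Theorem~\ref{thm:heins}, $\omega_1(z)\to y_1$ as $z\to x$, and by symmetry $\omega_2(z)\to y_2$. Hence $M=\omega_1\omega_2/z\to1$, and $Z(z)\to\infty$ as $z\to x$, for every $\tau>0$. Since $Z$ already takes every sufficiently large value near infinity, it is not injective.
\end{proof}

\section{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:onecut}}\label{app:main}

We keep the conventions of Appendix~\ref{app:inj}, assume that $(\mu_1^\circ,\mu_2^\circ)$ also satisfies (B), and fix $\tau\le\tau_0$. All constants are uniform over $r$-close pairs, so part (v) needs no separate argument.

We use the inverse function theorem in its usual quantitative form, which follows from Cauchy's estimates. Let $\Psi$ be analytic on a ball of radius $c$ about $\mathbf q_0\in\C^n$, with $|\Psi-\Psi(\mathbf q_0)|\le C$ and $|\det\Psi'(\mathbf q_0)|\ge c$. Then $\Psi$ is injective on a smaller ball, and its inverse is analytic and Lipschitz on a ball about $\Psi(\mathbf q_0)$. The radii and the Lipschitz constant depend only on $c,C,n$. The implicit function theorem is used in the same form.

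\begin{proof}[Proof of Theorem~\ref{thm:main}]
We proceed through five claims.

\medskip\noindent\textbf{Claim \#1:} There is $\sigma>0$ such that, for small $r$, $\dist(\omega_j(z),\supp\mu_j^\circ)\ge2\sigma$ for all $z\in\C^+$.

\smallskip
Otherwise $\omega_j(z)\to y\in\supp\mu_j^\circ$ along a sequence of points and of pairs with $r\to0$. For every $h>0$, weak convergence and Proposition~\ref{prop:key}(c) give
\[
\int\frac{\dd\mu_j^\circ(x)}{(x-y)^2+h}=\lim\int\frac{\dd\mu_j(x)}{|x-\omega_j|^2+h}\le C.
\]
Letting $h\to0$ contradicts (B). Separation of this kind is also the starting point of~\cite{BES20,Ji}. From now on, $\sigma\le\frac14\min\supp\mu_j^\circ$ for both $j$, and $r\le\sigma/4$.

\medskip\noindent\textbf{Claim \#2:} There is $\delta_0>0$ such that the germ of $t$ at any $\zeta_0=Z(z_0)\in\Omega^+$ extends to $D(\zeta_0,\delta_0)$. The extension satisfies $|t(\zeta)-\zeta|\le C$ and is real at real points.

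\smallskip
Suppose first that $z_0\in\mathcal A$ and $|M(z_0)|\le1$. Put $\mathbf q_0=(z_0,\omega_1(z_0),\omega_2(z_0))$ and
\begin{equation}\label{eq:Psi}
\Psi(z,w_1,w_2):=\big(z-\tau T_1(w_1),\ w_1-zH_2(w_2),\ w_2-zH_1(w_1)\big).
\end{equation}
By Claim \#1 and Proposition~\ref{prop:key}(a), there is a ball of fixed radius about $\mathbf q_0$ on which $\dist(w_j,\supp\mu_j^\circ)\ge\sigma$ and $|T_j(w_j)|\ge1/4$. Since
\begin{equation}\label{eq:HG}
H_j(w)=\frac1{T_j(w)}\int\frac{\dd\mu_j(x)}{w-x},
\end{equation}
the map $\Psi$ is analytic and bounded on this ball.

We have $\Psi(z,\omega_1(z),\omega_2(z))=(Z(z),0,0)$. A column operation therefore replaces the first column of $\Psi'$ by $(Z',0,0)^T$, and
\[
\det\Psi'(\mathbf q_0)=(1-\lambda)Z'=1-\lambda+\tau P.
\]
The first expression has modulus at least $|1-\lambda|/2$. By Proposition~\ref{prop:key}(b) and $\varepsilon^2\le2|1-\lambda|$, the second has modulus at least $c-C|1-\lambda|^{1/2}$. Together these give $|\det\Psi'(\mathbf q_0)|\ge c$. So $\mathbf q(\zeta):=\Psi^{-1}(\zeta,0,0)$ is analytic and Lipschitz on a disk $D(\zeta_0,\delta_0)$. Its first coordinate extends $t$, and the bound follows from $t(\zeta_0)-\zeta_0=\tau T(z_0)$.

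Suppose the disk contains a real point $\zeta$. Then $\im z_0+\tau|\im T(z_0)|=\im\zeta_0<\delta_0$, so $|\im\mathbf q_0|\le C\delta_0$ by Proposition~\ref{prop:key}(a). For small $\delta_0$, both $\mathbf q(\zeta)$ and its conjugate lie in the ball on which $\Psi$ is injective. They have the same image, because $\Psi$ commutes with conjugation. Hence $\mathbf q(\zeta)$ is real.

If $z_0\in\mathcal A$ and $|M(z_0)|>1$, take $\mathbf q_0=(1/z_0,1/\omega_1(z_0),1/\omega_2(z_0))$ and
\begin{equation}\label{eq:Psi2}
\Psi(y,y_1,y_2):=\big(1/y+\tau+\tau\check T_1(y_1),\ y_1-y\check H_2(y_2),\ y_2-y\check H_1(y_1)\big).
\end{equation}
By~\eqref{eq:inv}, the bounds above hold for the inverted pair at $\overline{\mathbf q_0}$, and hence at $\mathbf q_0$. We choose the ball so that $\dist(1/y_j,\supp\mu_j^\circ)\ge\sigma$ and $|y|\ge1/(2K)$ on it. We have $\Psi(1/z,1/\omega_1,1/\omega_2)=(Z(z),0,0)$, and the determinant is $-z_0^2(1-\lambda)Z'$. The same argument applies, with $t=1/y$.

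If $z_0\notin\mathcal A$, then $z_0$ is at distance at least $c$ from $\supp\mu$. The argument applies in one variable with $\Psi=Z$, since $|Z'(z_0)|\ge1/2$ and $\im z_0\le\im\zeta_0$.

\medskip\noindent\textbf{Claim \#3:} Part (i) holds with some radius $\delta_1$.

\smallskip
Let $\zeta_0,\zeta_1\in\Omega^+$ with $|\zeta_0-\zeta_1|<2\delta_1$. Since $\sqrt Y$ is $1/2$-H\"older, they are joined in $\Omega^+$ by a path that rises by $C\sqrt{\delta_1}$, moves horizontally, and descends. For small $\delta_1$, this path lies in $D(\zeta_0,\delta_0)$. The extensions from $\zeta_0$ and $\zeta_1$ therefore agree near $\zeta_1$, and so on the whole intersection of their disks. Their restrictions to the disks of radius $\delta_1$ define one analytic function on the $\delta_1$-neighborhood of $\Omega^+$, which is real at real points. We restrict it to the closed upper half-plane and apply Schwarz reflection.

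\medskip\noindent\textbf{Claim \#4:} Parts (ii) and (iv) hold.

\smallskip
Define
\begin{equation}\label{eq:AB}
A(u,s):=\frac{t(u+i\sqrt s)+t(u-i\sqrt s)}2,\qquad B(u,s):=\frac{t(u+i\sqrt s)-t(u-i\sqrt s)}{2i\sqrt s}.
\end{equation}
These expressions are even in $\sqrt s$, so they are analytic in $(u,s)$ wherever $u\pm i\sqrt s\in\Omega_{\delta_1}$. For $u_0\in E$, consider the polydisk $|u-u_0|<\delta_1/8$, $|s-Y(u_0)|<\delta_1^2/64$. On it, the points $u\pm i\sqrt s$ are within $\delta_1/4$ of $u_0\pm i\sqrt{Y(u_0)}\in\overline\Omega$, for a suitable choice of the root. Hence $A$ and $B$ are bounded there by $C$; for $B$, use Cauchy's estimate for $t'$ when $|\sqrt s|<\delta_1/8$.

Both functions are real for real arguments, and $t(u+iv)=A(u,v^2)+ivB(u,v^2)$. By Theorem~\ref{thm:inj} and continuity, for real $u$,
\begin{equation}\label{eq:Bsign}
X(u)=A(u,Y(u)),\qquad B(u,s)>0\ \text{ for }s>Y(u),\qquad B(u,Y(u))=0\ \text{ for }u\in E.
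\end{equation}

By~\eqref{eq:ReZ} and Lemma~\ref{lem:bdd}, $|\im T|^2|Z'|^2\le C\re Z'$. Equivalently, $\re t'(Z(z))\ge c|\im T(z)|^2$. At a boundary point $u+iv$ with $v^2=Y(u)>0$, this becomes
\begin{equation}\label{eq:trans}
cv^2\le\re t'(u+iv)=\partial_v\big(vB(u,v^2)\big)=2v^2\,\partial_sB(u,Y(u)).
\end{equation}
The factor $v^2$ cancels. By continuity, $\partial_sB(u_0,Y(u_0))\ge c$ for \emph{every} $u_0\in E$, including the zeros of $Y$. By Cauchy's estimates,
\begin{equation}\label{eq:mono}
\partial_sB\ge c\quad\text{on a real box of fixed size centered at }(u_0,Y(u_0)).
\end{equation}

The implicit function theorem gives a bounded analytic function $Y_*$ on a disk $D(u_0,2\delta)$, real at real points, such that $Y_*(u)$ is the only zero of $B(u,\cdot)$ near $Y(u_0)$. Since $Y$ is Lipschitz, we may take $\delta$ so small that $(u,Y(u))$ and $(u,Y_*(u))$ lie in the box for real $u$ in this disk.

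If $u\in E$, then $Y_*(u)=Y(u)\ge0$ by~\eqref{eq:Bsign}. If $u\notin E$, then $Y(u)=0$ and $Z$ is analytic at $X(u)$. In that case $B(u,0)=t'(u)=1/Z'(X(u))>0$, so $Y_*(u)<0$ by~\eqref{eq:mono}.

The functions obtained from two centers at distance less than $2\delta$ agree with $Y$ on a common open interval, so they agree with each other. They therefore define $Y_*$ on $E_\delta$. Setting $X_*(u):=A(u,Y_*(u))$ proves (ii).

For (iv), by symmetry let $\zeta=u+iv\in\Omega_\delta$ with $v>0$. If $\zeta\in\Omega$, then $\im t(\zeta)>0$. Otherwise $v^2\le Y(u)$, so $u\in E$. Since $\zeta$ is within $\delta$ of $\Omega^+$ and $Y$ is bounded and Lipschitz, $Y(u)-v^2\le C\delta$. For small $\delta$, \eqref{eq:mono} gives $B(u,v^2)\le0$, that is, $\im t(\zeta)\le0$.

\medskip\noindent\textbf{Claim \#5:} Part (iii) holds.

\smallskip
The function $Y_*$ does not vanish identically near any point of the compact set $E$, so it has finitely many zeros in $E$. Thus $E$ and $\supp\mu=X(E)$ are finite unions of intervals. The derivative $t'$ does not vanish in $\Omega$, nor, by~\eqref{eq:trans}, at non-real boundary points. The remaining points of $\overline\Omega$ are the $\xi\in E$ with $Y(\xi)=0$, and there $t'(\xi)=B(\xi,0)=0$. They correspond under $t$ to the zeros of $f$ in $\supp\mu$.

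Near $(\xi,0)$, we have
\[
A(u,s)=t(u)-\tfrac12t''(u)s+O(s^2),\qquad B(u,s)=t'(u)-\tfrac16t'''(u)s+O(s^2).
\]
Hence $t'''(\xi)<0$ by~\eqref{eq:mono}, so the zero of $t'$ has order at most two. If $t''(\xi)\ne0$, then
\[
Y_*'(\xi)=\frac{6t''(\xi)}{t'''(\xi)}\ne0,\qquad X_*'(\xi)=-\frac{3t''(\xi)^2}{t'''(\xi)}>0.
\]
In this case $\xi$ is an endpoint of $E$. By~\eqref{eq:param}, $f^2$ agrees on the support near $e$ with an analytic function of $x$ that has a simple zero at $e$. If $t''(\xi)=0$, then
\[
Y_*(\xi+h)=3h^2+O(h^3),\qquad X_*(\xi+h)=e-\tfrac43t'''(\xi)h^3+O(h^4).
\]
In this case $\xi$ is interior to $E$, and~\eqref{eq:param} gives the cubic-root behavior.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:onecut}]
For $w\in(w_-,w_+)\setminus\{0\}$ put $y_j=T_j^{-1}(w)$, and let $\ell_j(y):=yH_j'(y)/H_j(y)$. Then $t_0(w)=y_1/H_2(y_2)$, which removes the singularity at $w=-1$. Differentiating with the help of $M_j(y_j)=1+1/w$ gives
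\[
t_0'(w)=-\frac{1-\ell_1(y_1)\ell_2(y_2)}{w^2M_1'(y_1)M_2'(y_2)},\qquad M_j'(y_j)>0.
\]
The function $\log H_j$ is analytic off $[a_j,b_j]$, including at infinity, and its imaginary part lies in $(0,\pi)$ on $\C^+$. Its Nevanlinna representation gives a function $\theta_j$ with $0\le\theta_j\le1$, not almost everywhere zero, such that
\[
\ell_j(y)=\int_{a_j}^{b_j}\frac{y\,\theta_j(x)}{(x-y)^2}\dd x.
\]
Thus $|\ell_j|<1$ on $(-\infty,0]$. Moreover, $\ell_j$ is positive and strictly increasing on $(0,a_j)$, and positive and strictly decreasing on $(b_j,\infty)$. These three ranges correspond to $-1\le w<0$, $w<-1$, and $w>0$. Hence $t_0'$ has at most one zero in $(w_-,0)$ and at most one in $(0,w_+)$.

Let $e\in\supp\mu$ with $f(e)=0$, and put $w=T(e)\in\R$. By Claim \#1, every limit point of $\omega_j(z)$ as $z\to e$ lies outside $[a_j,b_j]$ and solves $T_j=w$. It is therefore real or infinite. If $w=0$, both $\omega_j$ tend to infinity, contradicting~\eqref{eq:sub}. So $w\in(w_-,w_+)\setminus\{0\}$, $\omega_j\to y_j$, and $e=t_0(w)$. By Theorem~\ref{thm:main}(iii), $T'(z)\to\infty$. Since $P$ is bounded, $\lambda\to1$, which means that $t_0'(w)=0$.

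It follows that $f$ has at most two zeros in $\supp\mu$. These must be the extreme points $a<b$ of the support, for which $T(a)<0<T(b)$. Together with Theorem~\ref{thm:main}, this proves the assertions on $\xi_a,\xi_b$, the support, and the edges. In the interior, $f$ is analytic because $t'\ne0$ at non-real boundary points.

For the last assertion, let $\im w<0$, so that $y_j=T_j^{-1}(w)\in\C^+$. The pair $(y_1,y_2)$ solves~\eqref{eq:sub} with $z=t_0(w)$. If $\im t_0(w)>0$, Lemma~\ref{lem:contr} gives $w=T(t_0(w))$. Conversely, if $w=T(z)$, then $z\in\C^+$, and $z=t_0(w)$ by Theorem~\ref{thm:sub}. The case $\im w>0$ follows by conjugation.
\end{proof}

\section{Proof of Theorem~\ref{thm:stab}}\label{app:stab}

\begin{proof}
Take $\sigma$ and $r$ from Claim \#1. All quantities to be estimated are bounded, so we may assume that $\Delta$ is small and positive.

We first compare $t$ and $\tilde t$. Let $z_0\in\mathcal A$ and $\zeta_0=Z(z_0)$. Let $\Psi$ be the map~\eqref{eq:Psi} or~\eqref{eq:Psi2}, and let $\tilde\Psi$ be given by the same formula for the second pair, on the same ball. The function $T_j-\tilde T_j$ vanishes at $0$ and at $\infty$. By the Schwarz lemma at these points,
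\[
|T_j(w)-\tilde T_j(w)|\le C\Delta\min\{|w|,1/|w|\}\qquad\text{when }\dist(w,\supp\mu_j^\circ)\ge\sigma.
\]
The integral in~\eqref{eq:HG} equals $(1+T_j(w))/w$, and likewise for the inverted pairs. It follows that $\tilde\Psi$ is analytic on the ball, with $|\Psi-\tilde\Psi|\le C\Delta$. Hence there is a fixed $\kappa\in(0,\delta/2]$ such that, for $\zeta\in D(\zeta_0,\kappa)$, the equation $\tilde\Psi=(\zeta,0,0)$ has an analytic solution $\tilde{\mathbf q}(\zeta)$ with $|\tilde{\mathbf q}-\mathbf q|\le C\Delta$.

We check that this solution describes $\tilde t$. The point $\zeta_1=\zeta_0+i\kappa/2$ lies in $\Omega^+$, at distance at least $c$ from the boundary, because $Y$ is Lipschitz. By~\eqref{eq:holder}, $\im t(\zeta_1)\ge c$. Near $\zeta_1$, the triple $\mathbf q(\zeta)$ consists of $z=t(\zeta)$, $\omega_1(z)$, $\omega_2(z)$, or of their reciprocals. By Lemma~\ref{lem:contr}, applied to the pair or to its inversion, these coordinates are at distance at least $c$ from $\R$. For small $\Delta$, the coordinates of $\tilde{\mathbf q}(\zeta)$ lie in the same half-plane. By the uniqueness in Lemma~\ref{lem:contr}, they form the corresponding triple for the second pair. In particular, $\zeta_1\in\tilde\Omega^+$, so $\tilde t$ is analytic on $D(\zeta_0,\kappa)$. The identity theorem gives
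\[
|t-\tilde t|\le C\Delta\qquad\text{on }D(\zeta_0,\kappa).
\]

Now let $u\in E$ and let $z_0\to X(u)$. As after~\eqref{eq:AB}, we get $|A-\tilde A|+|B-\tilde B|\le C\Delta$ on a polydisk of fixed size about $(u,Y(u))$. Put $s=Y(u)-C_1\Delta$. By~\eqref{eq:Bsign} and~\eqref{eq:mono},
\[
\tilde B(u,s)\le-cC_1\Delta+C\Delta<0
\]
if $C_1$ is a large constant. By~\eqref{eq:Bsign} for the second pair, $s\le\tilde Y(u)$. Thus $Y-\tilde Y\le C_1\Delta$ on $E$, and this is trivial outside $E$. Exchanging the pairs gives $|Y-\tilde Y|\le C\Delta$ on $\R$. The formula $X(u)=A(u,Y(u))$ then gives $|X-\tilde X|\le C\Delta$ on $E$, and by symmetry on $\tilde E$.

Finally, let $x=X(u)\in\supp\mu$ and $\tilde x=\tilde X(u)$. By the definition of $Y$, $|xf(x)-\tilde x\tilde f(\tilde x)|\le C\Delta^{1/2}$. By~\eqref{eq:holder}, $|\tilde x\tilde f(\tilde x)-x\tilde f(x)|\le C\Delta^{1/3}$. Since $x\ge2/K$, this bounds $|f-\tilde f|$ on $\supp\mu$. The same argument applies on $\supp\tilde\mu$, and both densities vanish elsewhere.
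\end{proof}

\end{document}
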